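# Efficiency Bounds for Linear Models under Data Combination

Claude

*Autonomous unpublished manuscript*

## Abstract

When the outcome and the regressors of a linear model come from two unlinked samples, the sharp identified set can depend on the extreme tails of their distributions. We determine how closely this set can be approached by confidence regions that are uniformly valid under a known bound on the $r$-th moment of the outcome, $r\ge2$. At each distribution that meets the bound strictly and has more than $r$ moments, we give an explicit set whose points no such region can exclude with probability tending to one. We then construct a region, valid in finite samples, that matches this lower bound up to a logarithmic factor in the sample size and a dilation by $1+O(\sqrt{\log n/n})$. When the bound approaches the identified set slowly enough, the match is exact, constant included. Under polynomial tail conditions, we also find the optimal exponent for the loss due to trimming and the minimax rate for a point-identified scalar slope.

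## 1 Introduction

This paper derives efficiency bounds for inference on $\beta_0\in\mathbb R^p$ in the model

$$E(Y|X)=\mu_0+X'\beta_0, \tag{1}$$

when $Y$ and $X$ are observed in two independent samples of size $n$. The dimension $p$ is fixed and no regressor is common to both samples.

D'Haultfoeuille, Gaillac and Maurel (2025), hereafter DGM, characterize the sharp identified set $\mathcal B$. Its radial function is the infimum of a ratio of superquantiles over all quantile levels. Their point identification results for this case rely on levels close to 0 or 1. For inference, they remove the levels outside $[\varepsilon,1-\varepsilon]$, which gives an outer set $\mathcal B_\varepsilon$, and they prove pointwise validity. We ask how much of the identifying power of the tails any uniformly valid method could retain.

We first establish a lower bound. We require validity over all distributions with $E|Y|^r\le M$, and measure performance at a given distribution for which this inequality is strict and $X$ and $Y$ have more than $r$ moments. We modify the formula of DGM in two ways. One accounts for outcomes too rare to appear in the sample, and the other for sampling noise in the observed tails. No valid region can reliably exclude any point of the resulting set (Theorem 1). The result needs no continuity and no assumption on the shape of the tails.

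We then construct a confidence region that uses no trimming and covers $\mathcal B$ in finite samples (Theorem 2). Suppose some valid method has nontrivial power against a point with $n/\log^3n$ observations. With $n$ observations, our region excludes that point, dilated by $1+O(\sqrt{\log n/n})$, with probability tending to one. When the lower bound decays more slowly than an explicit power of $n$, the projections of our region attain it with the exact constant.

We apply these results to two designs of DGM. In their example of point identification, with a Laplace regressor and a normal outcome, the optimal half-length of a confidence interval is asymptotically $\sqrt{2r/((r-1)\log n)}$. In their gamma simulation design, the optimal excess length has order $\log\log n/\log n$.

Finally, we consider a regression index with tail exponent $c>2$ and an error with tail exponent $d>c$. Let $\rho=1/c-1/d$. For elliptical $X$, DGM bound the Hausdorff distance between $\mathcal B$ and $\mathcal B_\varepsilon$ by a multiple of $\varepsilon^{\rho/(1+1/d)}$. We improve this to $\varepsilon^{2\rho}$ and show that this exponent is optimal. For a symmetric scalar regressor and a positive slope bounded away from zero, the minimax estimation rate is $n^{-2\rho/(1+4\rho)}$, which is always slower than $n^{-1/3}$.

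### Related literatures

The closest work is DGM, whose identification theorem we use throughout. D'Haultfoeuille, Gaillac and Maurel (2024) study the best linear predictor, which has a different identified set. Minimax results for unlinked regression, such as Durot and Mukherjee (2024), rest on a deconvolution structure that (1) does not impose. The method of Andrews and Shi (2017) applies to the moment inequalities that define $\mathcal B$. To our knowledge, no lower bound was available for inference on this set.

Several of our arguments have classical sources. Hiding a remote mass point goes back to Bahadur and Savage (1956). It gives worst-case bounds for the mean in Devroye et al. (2016), and van Parys and Zwart (2026) obtain sharp constants for that problem. Benchmarks attached to each distribution appear in Cai, Low and Xia (2013) and Dang et al. (2023). Optimizing a functional over a confidence band is the approach of Donoho (1988) and Romano and Wolf (2000). The additional difficulty here is that a single alternative must satisfy the inequalities at all quantile levels at once.

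Slow rates under identification at infinity are studied by Khan and Tamer (2010). Our minimax bound follows Hall and Welsh (1984) in using two distributions that differ only in the far tail. Here both must also satisfy (1) with a light-tailed error.

### Organization of the paper

Section 2 gives the lower bound and Section 3 the confidence region. Section 4 treats specific tails, and Section 5 concludes. All proofs are in the Appendix.

## 2 Lower bound

We write $F$ for the cdf of $Y$ and $G_\beta$ for that of $X'\beta$. For a cdf $H$ with mean $\mu_H$, let $\overline H=1-H$ and

$$L(\alpha,H)=\int_\alpha^1\big(H^{-1}(u)-\mu_H\big)\,du,\qquad \alpha\in(0,1).$$

We write $x_+=\max(x,0)$, and $d_H$ denotes the Hausdorff distance. The symbol $\asymp$ means equality up to positive constant factors.

### 2.1 Set-up

We observe independent i.i.d. samples $Y_1,\dots,Y_n$ and $X_1,\dots,X_n$. Fix $r\ge2$, $M>0$ and $\gamma\in(0,1)$. Let $\mathcal P$ be the set of pairs of marginal distributions such that

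$$E|Y|^r\le M,\qquad V(Y)>0,\qquad E\|X\|^2<\infty,\qquad V(X)\text{ is nonsingular}.$$

For $P\in\mathcal P$, the identified set $\mathcal B=\mathcal B[P]$ consists of the slopes for which (1) holds under some joint distribution with marginals $P$. Theorem 1 of DGM states that

$$\mathcal B=\{\beta:\ L(\alpha,G_\beta)\le L(\alpha,F)\ \text{ for all }\alpha\in(0,1)\}. \tag{2}$$

We call a sequence of confidence regions $C_n$ *honest* if

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\ \sup_{\beta\in\mathcal B[P]}P(\beta\notin C_n)\le\gamma .$$

Some restriction on the outcome is necessary. Take $Y$ independent of $X$ and replace it by $X'\beta/\pi$ with probability $\pi$. The new outcome satisfies (1) with slope $\beta$, and the change is undetectable as $\pi\to0$. Without a restriction, no valid region could exclude any $\beta$ with asymptotic probability above $\gamma$.

We evaluate honest regions at distributions satisfying the following condition.

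**Assumption 1.** $P\in\mathcal P$, $E|Y|^r<M$, and $E|Y|^s+E\|X\|^s<\infty$ for some $s>r$.

### 2.2 An enlargement of the identified set

For $|h|\le1/4$ and $u\in[0,1]$, define

$$\phi_h(u)=u+\operatorname{sign}(h)\min(u,|h|\sqrt u),\qquad \Psi_h(u)=\frac{\phi_h(u)}{\phi_h(u)+\phi_h(1-u)}.$$

For any cdf $H$, the function $H^h=\Psi_h\circ H$ is again a cdf. A positive $h$ adds mass to both tails and a negative $h$ removes it.

For $t\ge0$ and $h\in[0,1/4]$, let $\mathcal B(t,h)$ be the set of $\beta$ for which there exist $t_+,t_-\ge0$ with $t_++t_-\le t$ and

$$L(\alpha,G_\beta^{-h})\le L(\alpha,F^h)+\alpha t_++(1-\alpha)t_-\qquad\text{for all }\alpha\in(0,1). \tag{3}$$

This set is star-shaped, with radial function

$$q\mapsto\max_{\theta\in[0,1]}\ \inf_{\alpha\in(0,1)}\frac{L(\alpha,F^h)+t\,[\theta\alpha+(1-\theta)(1-\alpha)]}{L(\alpha,G_q^{-h})}.$$

We abbreviate $\mathcal B(t,0)$ to $\mathcal B(t)$, so that $\mathcal B(0)=\mathcal B$. The numbers $t_+$ and $t_-$ represent the first absolute moments of unobserved mass in the two tails of $Y$. The critical value of their sum is

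$$t_n=\big(M-E|Y|^r\big)^{1/r}\left(\frac{\log(1/\gamma)}{n}\right)^{1-1/r}. \tag{4}$$

**Theorem 1.** *Suppose that Assumption 1 holds and that $C_n$ is honest. Let $\kappa\in(0,1)$ and $0\le\bar h_n=o((n\log n)^{-1/2})$. Then*

$$\limsup_{n\to\infty}\ \sup_{0\le h\le\bar h_n}\ \sup_{\beta\in\mathcal B(\kappa t_n,h)}P(\beta\notin C_n)\ \le\ \gamma^{\,1-\kappa^{r/(r-1)}}<1 .$$

The proof takes $\beta\in\mathcal B(\kappa t_n,h)$ and builds one distribution in $\mathcal P$ whose identified set contains $\beta$. We reweight the two marginals by $\Psi_h$ and $\Psi_{-h}$. This acts on all quantile levels together, at a $\chi^2$ cost of order $h^2\log(1/h)$. We then spend the unused part of the moment bound on two atoms of $Y$ at a distance of order $n^{1/r}$. Their total mass is of order $1/n$, so the sample misses them with positive probability.

## 3 Inference

### 3.1 Construction of the confidence region

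For $n\ge2$, set

$$b_n=2\sqrt{\frac{(p+1)\log(2n+1)+\log(16n/\gamma)}{n}},\qquad \tau_n=\log\frac{n}{(n-1)\gamma}.$$

Let $\operatorname{up}(u)=(\sqrt u+b_n)^2$ and $\operatorname{lo}(u)=(\sqrt u-b_n)_+^2$. Denote the empirical cdfs by $\widehat F$ and $\widehat G_\beta$, and let $T=\max_i|Y_i|$. Define

$$
\begin{aligned}
\widehat L_Y(\alpha)&=\int_{-T}^{T}\min\{(1-\alpha)\operatorname{up}(\widehat F(y)),\ \alpha\operatorname{up}(1-\widehat F(y))\}\,dy,\\
\widehat L_X(\alpha,\beta)&=\int_{\mathbb R}\min\{(1-\alpha)\operatorname{lo}(\widehat G_\beta(y)),\ \alpha\operatorname{lo}(1-\widehat G_\beta(y))\}\,dy,\\
\widehat m&=\int_0^T ry^{r-1}\big[\operatorname{lo}(1-\widehat F(y))+\operatorname{lo}(\widehat F(-y))\big]\,dy,\\
\widehat t&=(M-\widehat m)_+^{1/r}(\tau_n/n)^{1-1/r}.
\end{aligned}
$$

The region $\widehat C_n$ is the set of $\beta$ for which there exist $t_+,t_-\ge0$ with $t_++t_-\le\widehat t$ and

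$$\widehat L_X(\alpha,\beta)\le\widehat L_Y(\alpha)+\alpha t_++(1-\alpha)t_-\qquad\text{for all }\alpha\in(0,1). \tag{5}$$

It depends only on the data and on $(r,M,\gamma)$. Both sides of (5) are piecewise linear in $\alpha$. The radial function in a given direction therefore solves a linear program with three variables and $O(n)$ constraints.

### 3.2 Validity and efficiency

**Theorem 2.** *Let $h_n=5b_n$.*

1. *For every $n\ge2$ and $P\in\mathcal P$, $P(\mathcal B\subset\widehat C_n)\ge1-\gamma$.*
2. *Suppose that Assumption 1 holds and let $\kappa>1$. With probability tending to one,*
$$\mathcal B(t_n/\kappa)\subset\widehat C_n\subset(1+5h_n)\,\mathcal B(\kappa t_n,h_n).$$

The two theorems involve the same family of sets and the same constant in $t_n$. Their values of $h$ differ by a logarithmic factor. This yields a comparison with every honest method.

**Corollary 1.** *Suppose that Assumption 1 holds and that $C_n$ is honest. Let $m_n=\lfloor n/\log^3n\rfloor$. For any deterministic sequence $\beta_n$,*

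$$\liminf_{n\to\infty}P(\beta_n\notin C_{m_n})>\gamma\quad\Longrightarrow\quad P\big((1+5h_n)\beta_n\notin\widehat C_n\big)\to1 .$$

**Inference on a single coefficient.** For a unit vector $e$, define

$$\sigma_t(e)=\max_{\beta\in\mathcal B(t)}e'\beta,\qquad D_n(e)=\sigma_{t_n}(e)-\sigma_0(e).$$

Here $\sigma_0(e)$ is the sharp upper bound on $e'\beta_0$. An upper confidence bound $\bar\sigma_n$ is honest if the region $\{\beta:e'\beta\le\bar\sigma_n\}$ is honest.

**Corollary 2.** *Suppose that Assumption 1 holds, and let $\zeta=(1/r-1/s)/(1-2/s)$.*

1. *For every honest $\bar\sigma_n$ and $\kappa\in(0,1)$,*
$$\limsup_{n\to\infty}P\big(\bar\sigma_n<\sigma_0(e)+\kappa D_n(e)\big)\le\gamma^{\,1-\kappa^{r/(r-1)}}.$$
2. *For every $\zeta'\in(0,\zeta)$,*
$$\sup_{\beta\in\widehat C_n}e'\beta=\sigma_0(e)+(1+o_P(1))D_n(e)+O_P(n^{-\zeta'}).$$

Suppose that $n^{\zeta'}D_n(e)\to\infty$ for some $\zeta'<\zeta$. Then $D_n(e)$ is, to first order, the smallest excess length that an honest bound can achieve with probability tending to one. In this case, covering the whole set and then projecting has no first-order cost. Under a second moment bound, $\zeta=1/2$ for every $s$, so the condition only asks that $D_n(e)$ be polynomially slower than $n^{-1/2}$.

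## 4 Application to identification through the tails

### 4.1 Exponential tails

**Proposition 1.** *Let $p=1$ and $M>E|Y|^r$.*

1. *If $X$ has density $e^{-|x|}/2$ and $Y\sim\mathcal N(0,1)$, then $\mathcal B=\{0\}$ and*
$$D_n(\pm1)\sim\sqrt{\frac{2r}{(r-1)\log n}}.$$
2. *Let $Y=X+U$, where $X$ and $U$ are independent gamma variables with a common scale and shapes $1$ and $k>0$. Then $\mathcal B=[0,1]$ and*
$$D_n(1)\sim\frac{kr}{r-1}\,\frac{\log\log n}{\log n},\qquad D_n(-1)\sim\frac{(1+k)r}{(r-1)\log n}.$$

By Corollary 2, these excess lengths are optimal and $\widehat C_n$ attains them. Their leading terms depend on neither $M$ nor $\gamma$, and raising $r$ changes only the constant.

The first design is the example following Proposition 1 of DGM. The second, with $k=0.4$, is their gamma simulation design. The excess length they report there falls only from 1.04 to 0.53 as $n$ grows from 400 to 4,800. Proposition 1 shows that no honest method converges at a polynomial rate in that design.

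### 4.2 Regularization under polynomial tails

The outer set $\mathcal B_\varepsilon$ of DGM has radial function $q\mapsto S_\varepsilon(F,G_q)$, where

$$S_\varepsilon(F,G)=\min_{\alpha\in[\varepsilon,1-\varepsilon]}\frac{L(\alpha,F)}{L(\alpha,G)}.$$

Let $W=(X-EX)'\beta_0$ and $U=Y-EY-W$. From now on, $2<c<d<\infty$ and $\rho=1/c-1/d$.

**Proposition 2.** *Suppose that (1) holds with finite second moments and nonsingular $V(X)$. Suppose also that, for some positive $a,x_0,K$,*

$$P(W>x)\ge ax^{-c}\quad(x\ge x_0),\qquad P(|U|>x)\le(K/x)^d\quad(x>0).$$

*Then, for all $\varepsilon\le\varepsilon_0$,*

$$1\le S_\varepsilon(F,G_{\beta_0})\le1+C\varepsilon^{2\rho}.$$

*The constants $C$ and $\varepsilon_0>0$ depend only on $a,x_0,K,c,d$ and an upper bound on $E|W|$. If $X$ is elliptical, then $d_H(\mathcal B,\mathcal B_\varepsilon)=O(\varepsilon^{2\rho})$.*

The assumptions of Proposition 7.1 of DGM imply ours, and we do not need a density. The improvement uses $E(U|X)=0$, which cancels the first-order effect of the error on the superquantiles.

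The following *Student design* shows that the exponent is optimal in every dimension. Let $X$ be standard multivariate Student with $c$ degrees of freedom, and let $W$ be its first coordinate. With $\xi$ an independent random sign, set

$$Y=W+\xi\,(1+|W|)^{c/d}.$$

**Proposition 3.** *The Student design satisfies the assumptions of Proposition 2, and $\mathcal B$ is the unit ball. Moreover:*

1. *$d_H(\mathcal B,\mathcal B_\varepsilon)\asymp\varepsilon^{2\rho}$ as $\varepsilon\to0$.*
2. *For small $t,h>0$, $\mathcal B(t,h)$ is a ball containing $\mathcal B$, and*
$$d_H(\mathcal B,\mathcal B(t,h))\asymp h^{4\rho/(1+4\rho)}+t^{2\rho/(2\rho+1-1/c)}.$$

For $2\le r<c$ and $M>E|Y|^r$, Theorems 1 and 2 give the optimal honest rate in this design. Up to logarithmic factors, it is $n^{-\nu}$ with

$$\nu=\min\left\{\frac{2\rho}{1+4\rho},\ \frac{2\rho(1-1/r)}{2\rho+1-1/c}\right\}.$$

The two exponents cross at $r=(1+4\rho)/(2\rho+1/c)$, which lies in $(2,c)$. Both parameters of $\mathcal B(t,h)$ are therefore needed.

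### 4.3 Estimation under point identification

A researcher may be willing to impose the tail conditions themselves. Fix $K\ge5$ and let $\mathcal Q$ be the class of joint distributions with $p=1$ such that:

- $Y=\beta_0X+U$, with $\beta_0\in[1/2,1]$ and $E(U|X)=0$;
- $X$ is symmetric about zero, and $x^{-c}/4\le P(X>x)\le x^{-c}$ for $x\ge1$;
- $P(|U|>x)\le(K/x)^d$ for $x>0$.

By Proposition 2 and symmetry, $\mathcal B=[-\beta_0,\beta_0]$ on $\mathcal Q$. The slope is thus point identified within this class.

**Theorem 3.** *Let $r_n=n^{-2\rho/(1+4\rho)}$.*

1. *There is $c_0>0$ such that, for large $n$, every estimator $\widetilde\beta_n$ based on the two samples satisfies*
$$\sup_{Q\in\mathcal Q}Q\big(|\widetilde\beta_n-\beta_0|\ge c_0r_n\big)\ge1/4 .$$
*This holds even if $X$ is known to be symmetric Pareto with exponent $c$.*
2. *With $\varepsilon_n=n^{-1/(1+4\rho)}$, we have $S_{\varepsilon_n}(\widehat F,\widehat G_1)-\beta_0=O_P(r_n)$ uniformly over $\mathcal Q$.*

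The plug-in estimator of DGM is therefore minimax rate optimal on $\mathcal Q$ when its trimming level vanishes at the right speed.

## 5 Conclusion

Under Assumption 1, the sets $\mathcal B(t,h)$ describe what honest inference can learn from two unlinked samples. When identification comes from the tails, they may approach the sharp set only at a logarithmic rate.

Two limitations remain. Outside the slow regime of Corollary 2, our bounds match only in the sense of Corollary 1. The band $b_n$ is also conservative, and we have not studied the size of $\widehat C_n$ in moderate samples.

## Appendix: Proofs

### A.1 Notation and preliminary lemmas

The letters $C$ and $c_1$ denote positive constants that may change between lines. Probabilities of set inclusions are inner probabilities. We write $W_1$ for the 1-Wasserstein distance, and

$$\ell_\alpha(x)=\alpha x_++(1-\alpha)(-x)_+=x_+-(1-\alpha)x.$$

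**Lemma 1.** *If $Z\sim H$ is integrable, then*

$$L(\alpha,H)=\min_{z}E\ell_\alpha(Z-z)=\int\min\{(1-\alpha)H(y),\alpha\overline H(y)\}\,dy .$$

*The minimum is attained at every $\alpha$-quantile.*

*Proof.* We have $E\ell_\alpha(Z-z)=\int_{-\infty}^z(1-\alpha)H+\int_z^\infty\alpha\overline H$. Also, $(1-\alpha)H\le\alpha\overline H$ if and only if $H\le\alpha$. This gives the second equality and the minimizers. At an $\alpha$-quantile $z$, $E(Z-z)_+=\int_\alpha^1(H^{-1}(u)-z)\,du$, which gives the first equality. ∎

It follows that $L(\alpha,\cdot)$ is 1-Lipschitz for $W_1$. It is at most $E|Z|$, and at most $\min(\alpha,1-\alpha)$ times the diameter of the support.

The map $\beta\mapsto L(\alpha,G_\beta)$ is a partial minimum of a jointly convex function, hence convex. For $h=0$, (3) therefore defines a closed convex set of triples $(\beta,t_+,t_-)$. Since $L(1/2,G_q)$ is bounded away from zero on the unit sphere, $\mathcal B(t)$ is compact. The map $t\mapsto\sigma_t(e)$ is concave and nondecreasing.

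Define

$$\Lambda_h(\alpha,H)=\int\min\{(1-\alpha)\phi_h(H(y)),\alpha\phi_h(\overline H(y))\}\,dy .$$

**Lemma 2.** *Let $0<|h|\le1/4$.*

1. *$\Psi_h$ is a Lipschitz cdf on $[0,1]$, with $\Psi_h'\le C$ and $\int_0^1(\Psi_h'-1)^2\le Ch^2\log(1/|h|)$.*
2. *$(1-2|h|)L(\alpha,H^h)\le\Lambda_h(\alpha,H)\le(1+2|h|)L(\alpha,H^h)$.*
3. *Suppose that $P(|Z|>x)\le Kx^{-s}$ for all $x>0$, with $s>2$. If $2|h|\le\delta\le1/2$, then*
$$|\Lambda_h(\alpha,H)-L(\alpha,H)|\le\delta L(\alpha,H)+C_{K,s}|h|(|h|/\delta)^{1-2/s}.$$

*Proof.* The function $\phi_h$ is Lipschitz, nondecreasing and zero at 0. It satisfies $|\phi_h(u)-u|\le|h|\sqrt u$ and, almost everywhere, $|\phi_h'(u)-1|\le\min(1,|h|/\sqrt u)$. The denominator of $\Psi_h$ therefore lies in $[1-2|h|,1+2|h|]$. The quotient rule gives

$$|\Psi_h'(u)-1|\le C\min\Big\{1,\ |h|\big/\sqrt{\min(u,1-u)}\Big\}.$$

Point 1 follows by integration. Point 2 follows from Lemma 1, the bound on the denominator and the identity $1-\Psi_h(u)=\Psi_h(1-u)$.

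For Point 3, let $w=h^2/\delta^2\le1/4$ and $g(u)=|h|\sqrt u\,\mathbf 1\{u\le w\}$. Then $|\phi_h(u)-u|\le\delta u+g(u)$, so

$$|\Lambda_h(\alpha,H)-L(\alpha,H)|\le\delta L(\alpha,H)+\int\big[g(H)+g(\overline H)\big].$$

By the tail bound, $\overline H(y)\le w$ implies $y\ge-C$. Hence

$$\int g(\overline H)\le|h|\Big(C\sqrt w+\int_0^\infty\min(\sqrt w,\sqrt K y^{-s/2})\,dy\Big)\le C|h|w^{1/2-1/s}.$$

The same bound holds for $\int g(H)$. ∎

**Lemma 3.** *Suppose that $V(X)$ is nonsingular and $P(|Y|>x)+P(\|X\|>x)\le Kx^{-s}$ for all $x>0$, with $s>2$. For $t\le1$ and small $h\ge0$, the sets $\mathcal B(t,h)$ are uniformly bounded. If also $0<2h\le\delta\le1/2$, then*

$$\mathcal B(t,h)\subset(1+C\delta)\,\mathcal B\big(t+Ch(h/\delta)^{1-2/s}\big).$$

*Proof.* The law $H^{\pm h}$ is that of $H^{-1}(V)$ when $V$ has density $\Psi_{\pm h}'$. Thus

$$W_1(H^{\pm h},H)\le\int_0^1|H^{-1}|\,|\Psi_{\pm h}'-1|\le(EZ^2)^{1/2}\|\Psi_{\pm h}'-1\|_2 .$$

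For small $h$, $L(1/2,F^h)$ is therefore bounded, and $L(1/2,G_q^{-h})$ is bounded away from zero over unit vectors $q$. Taking $\alpha=1/2$ in (3) proves boundedness.

Now apply Points 2 and 3 of Lemma 2 to both sides of (3). For $\beta\in\mathcal B(t,h)$ and $\omega=h(h/\delta)^{1-2/s}$, we obtain

$$L(\alpha,G_\beta)\le\Big(\frac{1+\delta}{1-\delta}\Big)^2\big[L(\alpha,F)+\alpha(t_++C\omega)+(1-\alpha)(t_-+C\omega)\big].\qquad∎$$

### A.2 Theorem 1

Fix $\tau>\kappa^{r/(r-1)}\log(1/\gamma)$. We can choose $\Delta\in(0,M-E|Y|^r)$ and $\eta>0$, not depending on $n$, such that

$$\Delta^{1/r}(\tau/n)^{1-1/r}=(\kappa+4\eta)t_n .$$

Let $\pi=\tau/n$ and $A=(\Delta/\pi)^{1/r}$, so that $\pi A=(\kappa+4\eta)t_n$.

Take $h\le\bar h_n$ and $\beta\in\mathcal B(\kappa t_n,h)$. We may assume that (3) holds with $t_++t_-=\kappa t_n$. By Lemma 3, $\|\beta\|\le C$. All estimates below are uniform in $h$ and $\beta$.

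**Step 1: the alternative.** Let $\pi_\pm=(t_\pm+2\eta t_n)/A$, so that $\pi_++\pi_-=\pi$. Let $\widetilde Y$ equal $\pm A$ with probabilities $\pi_\pm$, and otherwise be drawn from $F^h$.

On an enlarged probability space, there is a uniform variable $V$ with $X'\beta=G_\beta^{-1}(V)$ almost surely. Let $X^*$ have the law of $X$ after reweighting by $\Psi_{-h}'(V)$. Then $X^{*\prime}\beta\sim G_\beta^{-h}$. Set

$$\widetilde X=X^*\mathbf 1\{\|X^*\|\le n^{1/s}\},$$

and let $\widetilde P$ be the pair of laws of $\widetilde Y$ and $\widetilde X$.

The weights are bounded and tend to 1 in $L^2$, hence in every $L^k$ with $k<\infty$. Hölder's inequality and Assumption 1 give

$$E|\widetilde Y|^r\le E|Y|^r+\Delta+o(1),\qquad V(\widetilde X)\to V(X).$$

Also $V(\widetilde Y)>0$. Thus $\widetilde P\in\mathcal P$ for large $n$.

**Step 2: $\beta\in\mathcal B[\widetilde P]$.** Let $\widetilde G$ be the cdf of $\widetilde X'\beta$. We have $E\|X^*-\widetilde X\|\le Cn^{-(1-1/s)}=o(t_n)$. By the consequences of Lemma 1, uniformly in $\alpha$,

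$$L(\alpha,\widetilde G)\le L(\alpha,G_\beta^{-h})+o(t_n),\qquad L(\alpha,\widetilde G)\le Cn^{1/s}\min(\alpha,1-\alpha). \tag{6}$$

Let $B=\eta t_n/\pi$. Then $B<A$ and $B\asymp n^{1/r}$. If $|z|\le B$,

$$
\begin{aligned}
E\ell_\alpha(\widetilde Y-z)&\ge(1-\pi)L(\alpha,F^h)+[\alpha\pi_++(1-\alpha)\pi_-](A-B)\\
&\ge L(\alpha,F^h)+\alpha t_++(1-\alpha)t_-+\eta t_n-C/n .
\end{aligned}
$$

By (3) and the first bound in (6), this exceeds $L(\alpha,\widetilde G)$ for large $n$.

If $|z|>B$, Jensen's inequality gives

$$E\ell_\alpha(\widetilde Y-z)\ge\min(\alpha,1-\alpha)\,(B-M^{1/r}).$$

Since $s>r$, this exceeds the second bound in (6) for large $n$. Minimizing over $z$ and applying (2) proves the claim.

**Step 3: comparison of the samples.** Let $P^\circ$ be the pair formed by $F^h$ and the law of $\widetilde X$. By Lemma 2, each reweighting has $\chi^2$ divergence $o(1/n)$ from the original law. Moreover,

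$$nP(\|X^*\|>n^{1/s})\le CnP(\|X\|^s>n)\to0 .$$

The laws of the data under $P$ and $P^\circ$ are therefore at total variation distance $o(1)$.

Under $\widetilde P$, no added atom is drawn with probability $(1-\pi)^n$. Conditionally on this event, the data follow $P^\circ$. By Step 2 and honesty,

$$P(\beta\notin C_n)\le(1-\pi)^{-n}\widetilde P(\beta\notin C_n)+o(1)\le\gamma e^\tau+o(1).$$

Let $\tau$ decrease to $\kappa^{r/(r-1)}\log(1/\gamma)$. ∎

### A.3 Theorem 2

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Let $P_n$ be an empirical measure, and consider a class of sets with shatter coefficient $\mathbb S$. Each of

$$\sup_A\frac{P(A)-P_n(A)}{\sqrt{P(A)}},\qquad\sup_A\frac{P_n(A)-P(A)}{\sqrt{P_n(A)}}$$

is at most $2\sqrt{[\log\mathbb S(2n)+\log(4/\delta)]/n}$ with probability at least $1-\delta$.

For half-spaces in $\mathbb R^p$ or $\mathbb R$, $\mathbb S(2n)\le(2n+1)^{p+1}$. Apply both inequalities to both samples with $\delta=\gamma/(4n)$. We obtain an event $\mathcal E$, of probability at least $1-\gamma/n$, on which $|\sqrt{\widehat u}-\sqrt u|\le b_n$ for every half-space with probability $u$ and empirical frequency $\widehat u$. On $\mathcal E$,

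$$(\sqrt u-2b_n)_+^2\le\operatorname{lo}(\widehat u)\le u\le\operatorname{up}(\widehat u)\le(\sqrt u+2b_n)^2 . \tag{7}$$

**Point 1.** Define

$$p_T=\int\mathbf 1\{|y|>T\}\,dF(y),\qquad u_\pm=\int(\pm y-T)_+\,dF(y).$$

Since $p_T=\min_i\overline F_{|Y|}(|Y_i|)$, we have $P(p_T>x)\le e^{-nx}$ for $x>0$. Thus $\mathcal E\cap\{p_T\le\tau_n/n\}$ has probability at least $1-\gamma$.

On $\mathcal E$, Lemma 1 and (7) give

$$\widehat L_X(\alpha,\beta)\le L(\alpha,G_\beta),\qquad L(\alpha,F)\le\widehat L_Y(\alpha)+\alpha u_++(1-\alpha)u_- . \tag{8}$$

Also, $\widehat m\le\int\min(|y|,T)^r\,dF(y)$ by (7). Because $(|y|-T)_+^r+\min(|y|,T)^r\le|y|^r$, Hölder's inequality yields

$$u_++u_-\le p_T^{1-1/r}(M-\widehat m)^{1/r}.$$

This is at most $\widehat t$ when $p_T\le\tau_n/n$. By (2) and (8), every $\beta\in\mathcal B$ then satisfies (5).

**Point 2.** By (7) and dominated convergence, $\widehat m\to E|Y|^r$ in probability. Hence $\widehat t/t_n\to1$ in probability. Hölder's inequality with exponent $s$ gives

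$$u_++u_-\le Cp_T^{1-1/s}=o_P(t_n).$$

Together with (8), this proves the first inclusion.

For the second, let $h=h_n=5b_n$ and take $n$ so large that $h\le1/10$. Considering separately $\sqrt u\ge h$ and $\sqrt u<h$, we get

$$(\sqrt u-2b_n)_+^2\ge\phi_{-h}(u),\qquad(\sqrt u+2b_n)^2\le\phi_h(u)+2h^2 .$$

By (7) and Lemma 2, on $\mathcal E$,

$$\widehat L_X(\alpha,\beta)\ge(1-2h)L(\alpha,G_\beta^{-h}),\qquad\widehat L_Y(\alpha)\le(1+2h)L(\alpha,F^h)+4Th^2 .$$

Since $(1+2h)/(1-2h)\le1+5h$, it follows that

$$\widehat C_n\subset(1+5h)\,\mathcal B(\widehat t+8Th^2,h).$$

Finally, $T=O_P(n^{1/s})$, so $Th^2=O_P(n^{1/s-1}\log n)=o_P(t_n)$. ∎

### A.4 Corollaries 1 and 2

**Corollary 1.** Choose $\kappa>0$ so small that $\gamma^{1-\kappa^{r/(r-1)}}$ is below the assumed lower limit. Let $\bar h_m=m^{-1/2}(\log m)^{-3/4}$. For large $n$, we have $h_n\le\bar h_{m_n}$ and $2t_n\le\kappa t_{m_n}$. Theorem 1 then implies that $\beta_n\notin\mathcal B(2t_n,h_n)$ for large $n$. The result follows from Theorem 2. ∎

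**Corollary 2.** By concavity, $\sigma_{\kappa t_n}(e)-\sigma_0(e)$ is at least $\kappa D_n(e)$ for $\kappa\le1$, and at most $\kappa D_n(e)$ for $\kappa\ge1$. Point 1 follows by applying Theorem 1 to a maximizer of $e'\beta$ over $\mathcal B(\kappa t_n)$.

For Point 2, take $\delta=n^{-\zeta'}$ in Lemma 3. This is allowed for large $n$, because $\zeta'<1/2$. The inequality $\zeta'<\zeta$ gives $h_n(h_n/\delta)^{1-2/s}=o(t_n)$. By Theorem 2, for every $\kappa>1$, with probability tending to one,

$$\mathcal B(t_n/\kappa)\subset\widehat C_n\subset(1+Cn^{-\zeta'})\,\mathcal B(\kappa t_n).$$

Take support functions and use the two concavity bounds. ∎

### A.5 Proposition 1

Fix $q\in\{-1,1\}$. Let $R(\alpha)=L(\alpha,F)/L(\alpha,G_q)$, $S=\inf R$ and $v=\min(\alpha,1-\alpha)$. By (3),

$$\inf_\alpha\Big[R(\alpha)+\frac{t}{2L(\alpha,G_q)}\Big]\le\sigma_t(q)\le\inf_\alpha\Big[R(\alpha)+\frac{t}{L(\alpha,G_q)}\Big]. \tag{9}$$

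We check below that each case has the following two properties, for one of the functions $g$ given there.

- At one or both endpoints of $(0,1)$, $R-S\sim g(\log(1/v))$ and $L(\alpha,G_q)\asymp v\log(1/v)$.
- Outside any neighborhood of these endpoints, $R-S$ is bounded away from zero.

Fix $\eta\in(0,1)$ and let $t\to0$. Evaluating (9) at $v=t^{1-\eta}$ gives

$$\sigma_t(q)-S\le(1+o(1))\,g\big((1-\eta)\log(1/t)\big).$$

Within distance $t^{1+\eta}$ of the endpoints in question, $t/L(\alpha,G_q)$ tends to infinity. At all other levels,

$$R-S\ge(1-o(1))\,g\big((1+\eta)\log(1/t)\big).$$

Letting $\eta\to0$ shows that $\sigma_t(q)-S\sim g(\log(1/t))$. Since $\log(1/t_n)\sim(1-1/r)\log n$, it remains to check the two properties and identify $g$.

**Point 1.** At both endpoints, $L(\alpha,F)\sim v\sqrt{2\log(1/v)}$ and $L(\alpha,G_q)\sim v\log(1/v)$. The function $R$ is positive and continuous. Thus $S=0$ and $g(x)=\sqrt{2/x}$.

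**Point 2.** The common scale does not affect $R$, so we take it equal to one. Standard gamma tail expansions give, as $v\to0$,

$$L(1-v,F)=v\big[\log(1/v)+k\log\log(1/v)+O(1)\big],\qquad L(v,F)\sim(1+k)v .$$

For every $u\in(0,1)$, $L(1-u,G_1)=L(u,G_{-1})=u\log(1/u)$.

For $q=-1$, $R$ is positive and continuous, and tends to infinity at 1. Its behavior at 0 gives $S=0$ and $g(x)=(1+k)/x$.

For $q=1$, $R$ tends to $1+k$ at 0. Let $z=F^{-1}(\alpha)>0$. Given any value $X<z$, the variable $X+U-z$ takes both signs. Jensen's inequality is therefore strict:

$$L(\alpha,F)=E\ell_\alpha(X+U-z)>E\ell_\alpha(X+k-z)\ge L(\alpha,G_1).$$

So $R>1$ on $(0,1)$. Its behavior at 1 gives $S=1$ and $g(x)=k\log x/x$. ∎

### A.6 Proposition 2

We may center $Y$. Let $G$ be the cdf of $W$. The lower bound holds because $\beta_0\in\mathcal B$.

**Step 1: cancellation.** Let $J(z)=E(W+U-z)_+-E(W-z)_+$. Since $E[U\mathbf 1\{W>z\}]=0$,

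$$J(z)=E\big[(W+U-z)_+-(W-z)_+-U\mathbf 1\{W>z\}\big]\le E\big(|U|-|W-z|\big)_+ .$$

Average over $z\in[x/2,x]$ and split according to whether $W>x/4$. This gives

$$\frac2x\int_{x/2}^xJ(z)\,dz\le\frac2xE\big[U^2\mathbf 1\{W>x/4\}\big]+E\big(|U|-x/4\big)_+ .$$

For any event $A$, $E[U^2\mathbf 1_A]\le\int_0^{P(A)}K^2u^{-2/d}\,du$. Hence some $z\in[x/2,x]$ satisfies

$$J(z)\le Cx^{-1}\overline G(x/4)^{1-2/d}+Cx^{1-d}. \tag{10}$$

**Step 2: choice of $x$.** Let $x_1=(a/\varepsilon)^{1/c}$ and $\Gamma=\sup_{0<x\le x_1}x^d\,\overline G(x)$. For small $\varepsilon$, we have $\overline G(x_1)\ge\varepsilon$, so $\Gamma\ge a^{d/c}\varepsilon^{-d\rho}$.

Choose $x\le x_1$ with $x^d\,\overline G(x)\ge\Gamma/2$. By the definition of $\Gamma$, $\overline G(x/4)\le2\cdot4^d\,\overline G(x)$.

Take $z$ as in (10) and let $\alpha=G(z)$. Then $1-\alpha\ge\varepsilon$. Since $x^d\ge\Gamma/2\to\infty$, Markov's inequality gives $\alpha\ge1/2$ for small $\varepsilon$. By Lemma 1,

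$$L(\alpha,F)-L(\alpha,G)\le J(z),\qquad L(\alpha,G)=E[W\mathbf 1\{W>z\}]\ge x\overline G(x)/2 .$$

Therefore $S_\varepsilon(F,G)-1\le C(\Gamma^{-2/d}+\Gamma^{-1})\le C\varepsilon^{2\rho}$.

**Step 3: elliptical regressors.** We use the same reduction as DGM. For a unit vector $q$, $(X-EX)'q$ has the law of $k(q)W$, where $k(q)^2=q'V(X)q/V(W)$ is bounded away from zero. By Step 2, the radial functions of $\mathcal B$ and $\mathcal B_\varepsilon$ are $1/k(q)$ and $S_\varepsilon(F,G)/k(q)$. ∎

### A.7 Proposition 3

The density of $W$ is of order $(1+|w|)^{-c-1}$. It follows that $P(|U|>x)\le Cx^{-d}$ and $P(|Y|>x)+P(\|X\|>x)\le Cx^{-c}$. By spherical symmetry, all the sets considered are centered balls. Proposition 2 shows that $\mathcal B$ has radius one.

Both $W$ and $Y$ are symmetric, so it suffices to consider $\alpha=1-v$ with $v\le1/2$. With $G$ the cdf of $W$,

$$L(\alpha,G)\asymp\int_{\{\overline G\le v\}}\overline G(y)\,dy\asymp v^{1-1/c}. \tag{11}$$

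**Point 1.** Let $z\ge0$ be an $\alpha$-quantile of $Y$, so that $1+z\le Cv^{-1/c}$. By Lemma 1 and the symmetry of $\xi$,

$$L(\alpha,F)-L(\alpha,G)\ge J(z)=\tfrac12E\big(|U|-|W-z|\big)_+ .$$

The event $|W-z|\le(1+z)^{c/d}/4$ has probability at least $c_1(1+z)^{c/d-c-1}$. On this event, $|U|\ge\frac34(1+z)^{c/d}$. Hence

$$J(z)\ge c_1(1+z)^{2c/d-c-1}\ge c_1v^{1+1/c-2/d}.$$

By (11),

$$L(\alpha,F)/L(\alpha,G)\ge1+c_1v^{2\rho}. \tag{12}$$

Point 1 follows from (12) and Proposition 2.

**Point 2.** We have $\Lambda_h(\alpha,F)\ge L(\alpha,F)$. Considering the range where $\overline G\le v$ and using (11), we also have

$$\Lambda_{-h}(\alpha,G)\le L(\alpha,G)\big[1-c_1\min(1,h/\sqrt v)\big].$$

Take $t_\pm=t/2$. By Lemma 2, (11) and (12), the radius of $\mathcal B(t,h)$ is at least

$$\frac{1-2h}{1+2h}\ \inf_{v\le1/2}\Big\{1+c_1\big[v^{2\rho}+tv^{1/c-1}+\min(1,h/\sqrt v)\big]\Big\}.$$

Let

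$$\varepsilon=\max\big\{h^{2/(1+4\rho)},\ t^{1/(2\rho+1-1/c)}\big\}.$$

The term in square brackets is at least $\varepsilon^{2\rho}$, both for $v\ge\varepsilon$ and for $v<\varepsilon$. Since $h=o(\varepsilon^{2\rho})$, the radius is at least $1+c_1\varepsilon^{2\rho}$.

For the upper bound, evaluate (3) at the level that attains $S_\varepsilon(F,G)$. By (11), the radius of $\mathcal B(t')$ is at most $S_\varepsilon(F,G)+Ct'\varepsilon^{1/c-1}$ for every $t'$. Apply Lemma 3 with $s=c$ and $\delta=h/\sqrt\varepsilon$, and then Proposition 2. The radius of $\mathcal B(t,h)$ is at most

$$1+C\big(\varepsilon^{2\rho}+h/\sqrt\varepsilon+t\varepsilon^{1/c-1}\big)\le1+C\varepsilon^{2\rho}.\qquad∎$$

### A.8 Theorem 3

**Point 1.** Let $X$ be symmetric with $P(|X|>x)=x^{-c}$ for $x\ge1$. For small $\omega>0$, let $Z$ be independent of $X$ and equal to $1\pm\omega$ with equal probabilities. Define $\beta$ and $N$ by

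$$\beta^cEZ^c=1,\qquad\omega^dN^{d-c}=1 .$$

Then $1-\beta\asymp\omega^2$ and $N^{-c}=\omega^{1/\rho}$. We take $\omega$ so small that $\beta Z\in[1/2,2]$ and $N\ge8$.

*Step 1: two models.* Fix a $C^2$ function $\psi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1/2]$ and 0 on $[1,\infty)$. In the first model, the preliminary outcome is $X$. In the second, given $X$, it is $\beta ZX$ with probability $\psi(|X|/N)$ and $\beta X$ otherwise.

In both models, replace any preliminary outcome $y\in(-2,2)$ by $\pm2$, with probabilities $(1\pm y/2)/2$. This preserves conditional means, so the slopes are $1$ and $\beta$.

In both models, $|U|\le4+\omega|X|\mathbf 1\{|X|\le N\}$. Moreover,

$$P\big(\omega|X|\mathbf 1\{|X|\le N\}>x\big)\le(\omega/x)^c\,\mathbf 1\{x\le\omega N\}\le x^{-d}.$$

Thus $P(|U|>x)\le(5/x)^d$, and both models belong to $\mathcal Q$.

*Step 2: the laws of the outcome.* Both laws are symmetric. In the second model, a preliminary outcome in $(-2,2)$ requires $|X|\le4$, where $\psi(|X|/N)=1$. This event therefore has probability

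$$1-E(\beta Z/2)^c=1-2^{-c},$$

as in the first model. The atoms at $\pm2$ coincide.

For $y>2$, the ratio of the second density to the first is

$$k(y)=E\Big[(\beta Z)^c\,\psi\Big(\frac{y}{\beta ZN}\Big)\Big]+\beta^c\Big[1-\psi\Big(\frac{y}{\beta N}\Big)\Big].$$

It equals 1 for $y\le N/4$. The second derivative of $\lambda\mapsto\lambda^c\psi(y/(\lambda N))$ is bounded on $[1/2,2]$, uniformly in $y$ and $N$. A Taylor expansion at $E(\beta Z)=\beta$ gives

$$k(y)=\beta^c+O(\omega^2)=1+O(\omega^2),$$

uniformly in $y$. The $\chi^2$ divergence between the two laws is thus at most $C\omega^4N^{-c}=C\omega^{4+1/\rho}$.

*Step 3: conclusion.* Choose $\omega$ so that this bound equals $1/(2n)$. The total variation distance between the laws of the data is then at most $1/2$. The slopes differ by $1-\beta\asymp r_n$. By Le Cam's two-point inequality, every estimator has an error of at least $(1-\beta)/2$ with probability at least $1/4$ in one of the two models.

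**Point 2.** Let $H$ be $F$ or $G_1$. Both of its tails are bounded by $Cx^{-c}$, uniformly over $\mathcal Q$. By Lemma 1,

$$L(1-v,H)=\int\big[\min(v,\overline H)-v\overline H\big].$$

Hence, for $w\le1/2$,

$$\sup_{v\le w}|L(1-v,\widehat H)-L(1-v,H)|\le w\int|\widehat H-H|+\int\big|\min(w,1-\widehat H)-\min(w,\overline H)\big| .$$

The last integrand has expectation at most $\sqrt{\min(w,\overline H)H/n}$. When $\overline H\le w$, this follows from the binomial variance. When $u=\overline H>w$, use in addition $(w-\widehat u)_+\le(w/u)(u-\widehat u)_+$. After integration, the expectation of the supremum is at most $Cn^{-1/2}w^{1/2-1/c}$.

The lower bound on the tails of $X$ gives $L(1-v,G_1)\ge c_1v^{1-1/c}$ for $v\le1/2$. Sum over dyadic values $w\ge\varepsilon$, and treat the left tail in the same way. We obtain

$$E\sup_{\alpha\in[\varepsilon,1-\varepsilon]}\frac{|L(\alpha,\widehat H)-L(\alpha,H)|}{L(\alpha,G_1)}\le\frac{C}{\sqrt{n\varepsilon}} .$$

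If both suprema are at most $\delta<1$, then

$$\frac{S_\varepsilon(F,G_1)-\delta}{1+\delta}\le S_\varepsilon(\widehat F,\widehat G_1)\le\frac{S_\varepsilon(F,G_1)+\delta}{1-\delta}.$$

By Proposition 2, $S_\varepsilon(F,G_1)=\beta_0+O(\varepsilon^{2\rho})$ uniformly over $\mathcal Q$. At $\varepsilon=\varepsilon_n$, the estimation error is therefore $O_P\big(\varepsilon_n^{2\rho}+(n\varepsilon_n)^{-1/2}\big)=O_P(r_n)$. ∎
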